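\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\argmin}{argmin}
\allowdisplaybreaks

\title{A noise-independent lower bound for the fluctuations of stochastic inertial dynamics with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

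\begin{document}
\maketitle

\begin{abstract}
We ask how much randomness remains in the trajectories of the stochastic inertial gradient system with Tikhonov parameter $t^{-r}$ and damping $\delta t^{-r/2}$ when the noise decays rapidly. For every $0<r<2$ and $\delta>0$, we construct a convex function on $\R^3$ with Lipschitz gradient for which the position and the velocity fluctuate by at least $ct^{r/2-1}$ and $c/t$ along a sequence of times. These are the largest possible orders. The constant $c$ is the same for all initial data and for all diffusions that decay at a sufficient polynomial rate and are nondegenerate on some time interval, however small they are. The function is of H\"older class $\mathcal C^\beta$ for every $\beta<\frac{4}{2-r}$. For $r\le1$ this regularity is optimal: if the objective is of class $\mathcal C^{4/(2-r)}$ and the noise decays exponentially in $t^{1-r/2}$, then so does the distance between the noisy and the noiseless trajectory.
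\end{abstract}

\section{Introduction}

Let $\cH$ be a separable real Hilbert space and consider the problem
\begin{align*}
\min_{x\in\cH} f(x),
\end{align*}
where $f$ is convex, has a Lipschitz continuous gradient and attains its minimum. To approach the minimizer $x^*$ of least norm from noisy gradients, Schindler~\cite{schindler} studied the system
\begin{align}\label{eq:S}\tag{S-TRIGS}
\begin{cases}
dX(t)=Y(t)dt\\
dY(t)=\big(-\delta\sqrt{\varepsilon(t)}Y(t)-\nabla f(X(t))-\varepsilon(t)X(t)\big)dt+\sigma(t)dW(t)\\
X(t_0)=X_0,\ Y(t_0)=Y_0.
\end{cases}
\end{align}
We take $\delta>0$, $t_0>0$ and $\varepsilon(t)=t^{-r}$ with $0<r<2$, and write $x_{\varepsilon}$ for the minimizer of $f+\frac\varepsilon2\|\cdot\|^2$. The rates in~\cite[Theorem 3.1]{schindler} include $\|X(t)-x_{\varepsilon(t)}\|^2=\cO(t^{r/2-1})$ and $\|Y(t)\|=\cO(t^{-\min(r,(r+2)/4)})$. They are derived under a hypothesis on the diffusion which implies
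\begin{align}\label{eq:E}\tag{E}
\int_{t_0}^{+\infty}\exp\big(c_0t^{1-r/2}\big)\|\sigma(t)\|_{HS}^2\,dt<+\infty\quad\text{for some }c_0>0.
\end{align}
The noise is thus exponentially small in $t^{1-r/2}$, whereas the rates are polynomial. This suggests that the polynomial error is a deterministic bias. If so, the rates would become exponential once $x_{\varepsilon(t)}$ is replaced by a better curve, such as $\E X(t)$ or the noiseless trajectory.

Our main result, Theorem~\ref{thm:main}, shows that no such improvement is possible in general. Given $r$ and $\delta$, we construct one objective on $\R^3$ and a constant $c>0$ such that
\begin{align*}
\limsup_{t\to+\infty}t^{1-r/2}\|X(t)-\hat x(t)\|\ge c,\qquad \limsup_{t\to+\infty}t\|Y(t)-\hat y(t)\|\ge c\quad\text{a.s.}
\end{align*}
for \emph{all} deterministic curves $\hat x,\hat y$. This holds for all initial data and every diffusion that is continuous and invertible on some interval and satisfies $\int t^\gamma\|\sigma(t)\|_{HS}^2dt<+\infty$ for some $\gamma>2$. The noise may be arbitrarily small, and it may be switched off after an arbitrarily short time, without any effect on $c$. We also bound the variances from below. Up to a logarithmic factor, the bound for the pair $(X,Y)$ holds at all large times with probability tending to one. Both powers of $t$ are optimal by Proposition~\ref{prop:upper}.

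The expected improvement does hold for smoother objectives. Theorem~\ref{thm:stable} gives exponential closeness to the noiseless trajectory under~\eqref{eq:E} if $r\le1$ and $f$ is of class $\mathcal C^{4/(2-r)}$, while our example belongs to every lower H\"older class. For instance, a Lipschitz continuous Hessian guarantees exponential closeness if and only if $r\le\frac23$.

The noiseless system
\begin{align}\label{eq:T}\tag{TRIGS}
\ddot x(t)+\delta\sqrt{\varepsilon(t)}\dot x(t)+\nabla f(x(t))+\varepsilon(t)x(t)=0
\end{align}
is due to Attouch and L\'aszl\'o~\cite{al}. Strong convergence to $x^*$ with rates was proved in~\cite{abcr}, and extended to Hessian driven damping in~\cite{abcr2} and to other power laws in~\cite{laszlo}. Proposition~\ref{prop:upper} is a refinement of the Lyapunov analysis of these papers. For the first order dynamics
\begin{align*}
dX(t)=-\big(\nabla f(X(t))+\varepsilon(t)X(t)\big)dt+\sigma(t)dW(t),
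\end{align*}
a special case of the system in~\cite{mfa}, small noise has a small effect. Indeed, monotonicity of $\nabla f$ gives $\frac{d}{dt}\E\|X-x\|^2\le-2\varepsilon\E\|X-x\|^2+\|\sigma\|_{HS}^2$ for every noiseless solution $x$. Our lower bound is therefore a consequence of inertia.

The closest earlier result that we know is that of Attia and Koren~\cite{ak} on Nesterov's method without regularization. Given two nearby starting points, they construct a smooth convex function on which the two runs separate exponentially fast, because the Hessian oscillates along the way. We use an oscillating Hessian too. Here, however, all trajectories have the same limit, the separation has to be renewed forever, and a single function has to work for all initial data and all noise levels. We achieve this by making the rescaled error chaotic. The underlying model is the angle doubling map behind Smale's solenoid~\cite{smale}. Realizing it with periodically modulated oscillators goes back to Kuznetsov~\cite{kuznetsov}, and building prescribed maps from H\'enon-like ones to Turaev~\cite{turaev}. The additional tasks here are to use only convex potentials and to generate the modulation from a fixed objective. For other pathologies of smooth convex minimization, see~\cite{bp}.

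\section{Results for a general objective function}\label{sec:general}

Throughout, we assume
\begin{align}\label{eq:A}\tag{A}
f:\cH\to\R\text{ is convex with Lipschitz continuous gradient, and }\argmin f\neq\emptyset.
\end{align}
The process $W$ is a cylindrical Brownian motion, hence a standard one if $\dim\cH<+\infty$. The diffusion $\sigma$ is deterministic, measurable and Hilbert--Schmidt valued, and $(X_0,Y_0)$ is square-integrable and independent of $W$. Besides~\eqref{eq:E}, we use the weaker conditions
\begin{align}\label{eq:N}\tag{N$_\gamma$}
\int_{t_0}^{+\infty}t^\gamma\|\sigma(t)\|_{HS}^2\,dt<+\infty.
\end{align}
The drift is Lipschitz and the noise is additive, so~\eqref{eq:S} has a unique solution, with finite second moments. We say that a function is of class $\mathcal C^\beta$ if its derivative of order $\lceil\beta\rceil-1$ exists and is locally H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$. Thus $\mathcal C^3$ means a locally Lipschitz Hessian. The symbol $C^k$ has its usual meaning, and the positive constants $c,C$ may change from line to line.

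It is convenient to change time. Set
\begin{align*}
s=\frac{t^{1-r/2}}{1-r/2},\qquad m=\frac r{2-r},\qquad \nu=\frac\delta2,\qquad \delta_s=\delta-\frac ms,\qquad \lambda(s)=t^r=\big((1-\tfrac r2)s\big)^{2m},
\end{align*}
and $x(s)=X(t)$, $v(s)=t^{r/2}Y(t)$, $z(s)=x_{\varepsilon(t)}$. Note that $2+2m=\frac4{2-r}$. The system becomes
\begin{align}\label{eq:s}
dx=v\,ds,\qquad dv=-\big(\delta_sv+x+\lambda\nabla f(x)\big)ds+dM,
\end{align}
where $dM=t^{r/2}\sigma(t)dW(t)$ has the scalar quadratic variation $d\langle M\rangle=t^r\|\sigma(t)\|_{HS}^2dt$. Condition (N$_2$) says that $\int s^2d\langle M\rangle<+\infty$.

\begin{prop}\label{prop:upper}
Assume \emph{(N$_2$)}. Then $\|x-z\|^2+\|v\|^2=\cO(s^{-2})$, that is,
\begin{align*}
\|X(t)-x_{\varepsilon(t)}\|^2=\cO(t^{r-2}),\qquad\|Y(t)\|^2=\cO(t^{-2}),
\end{align*}
both a.s. and in expectation. Moreover, $\int s\|v(s)\|^2ds<+\infty$ a.s.
\end{prop}
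\begin{proof}
Let $N=\frac12\|z\|^2$. By Lemma~\ref{lem:curve} and the identity $\lambda\nabla f(z)=-z$, the function $N$ is bounded and
\begin{align*}
0\le N'\le\frac Cs,\qquad\|z'\|^2\le\frac{2m}sN',\qquad (f\circ z)'=-\frac{N'}\lambda.
\end{align*}
The function $\cG(s,x)=\lambda(s)\big(f(x)-f(z(s))\big)+\frac12\|x\|^2-N(s)$ is $1$-strongly convex in $x$, with minimum $0$ at $z(s)$. With $e=x-z$, it satisfies
\begin{align*}
\tfrac12\|e\|^2\le\cG\le\langle e,\nabla\cG\rangle,\qquad\partial_s\cG=\lambda'\big(f(x)-f(z)\big).
\end{align*}
Put $K=4/\nu$, $\Delta\lambda=\lambda(s)-\lambda(s-K)$ and $\Delta N=N(s)-N(s-K)$. Since $f(z(s-K))\ge f(z(s))+\Delta N/\lambda(s)$,
\begin{align*}
0\le\cG(s-K,x)\le\cG(s,x)-\Delta\lambda\big(f(x)-f(z(s))\big)+\frac{\Delta\lambda}{\lambda(s)}\Delta N.
\end{align*}
Multiplying by $\lambda'/\Delta\lambda$, which tends to $1/K$, we obtain for large $s$
\begin{align}\label{eq:dG}
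\partial_s\cG\le\frac\nu2\cG+\frac{2m}s\Delta N.
\end{align}

Consider the energy $\cE=\cG+\frac12\|v+\nu e\|^2+\frac{\nu^2}2\|e\|^2$, which is comparable to $\cG+\|v\|^2$. Along the trajectory, $\cG$ and $e$ are locally absolutely continuous, so It\^o's formula is needed only for the squared norm. It gives
\begin{align*}
d\cE={}&\Big(\partial_s\cG-\nu\|v\|^2-\nu\langle e,\nabla\cG\rangle+\frac ms\langle v,v+\nu e\rangle-\nu\langle z',v+2\nu e\rangle\Big)ds+\frac12d\langle M\rangle+\langle v+\nu e,dM\rangle.
\end{align*}
By~\eqref{eq:dG} and Young's inequality, for large $s$,
\begin{align}\label{eq:dE}
d\cE\le\Big(-2c\cE+C\frac{\Delta N+N'}s\Big)ds+\frac12d\langle M\rangle+\langle v+\nu e,dM\rangle.
\end{align}
The function $\Delta N+N'$ is integrable. Hence Theorem~\ref{thm:mao}, applied to $s\cE$, yields $\int s\cE\,ds<+\infty$ a.s.

Next, $\Delta N+N'=\cO(1/s)$. Thus $J=s^2\cE$ satisfies, with a constant $\bar J$,
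\begin{align*}
dJ\le c(\bar J-J)ds+\tfrac12s^2d\langle M\rangle+s^2\langle v+\nu e,dM\rangle,\qquad d\langle J\rangle\le2Js^2d\langle M\rangle.
\end{align*}
Let $\phi$ be smooth and convex, with $\phi=0$ on $(-\infty,\bar J]$ and $\phi'=1$ on $[\bar J+1,+\infty)$. As $J\phi''(J)$ is bounded, we get $d\phi(J)\le Cs^2d\langle M\rangle+dL$ for a local martingale $L$. So $\phi(J)$ is bounded a.s. by Theorem~\ref{thm:mao}, and in expectation by localization and Fatou's lemma. The same follows for $J\le\phi(J)+\bar J+1$.
\end{proof}

From now on we treat the noise path by path. With $R(s)=M(+\infty)-M(s)$ and $\tilde v=v+R$, the system~\eqref{eq:s} is the ordinary differential equation
\begin{align}\label{eq:ode}
x'=\tilde v-R,\qquad\tilde v'=-\delta_s(\tilde v-R)-x-\lambda\nabla f(x).
\end{align}
Doob's inequality gives $\E\sup_{s'\ge s}\|R(s')\|^2\le16\int_s^{+\infty}d\langle M\rangle$. The Borel--Cantelli lemma along $s=2^n$ and $s=n$, respectively, shows that for some $c>0$, almost surely,
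\begin{align}\label{eq:R}
R(s)=\cO(s^{-1-c})\ \text{ under~\eqref{eq:N} with }\gamma>2,\qquad R(s)=\cO(e^{-cs})\ \text{ under~\eqref{eq:E}}.
\end{align}

The proof of the next theorem borrows two classical devices: an energy with averaged coefficients, as in~\cite{cds}, and Glaeser's inequality for nonnegative functions~\cite{glaeser}.

\begin{thm}\label{thm:stable}
Assume~\eqref{eq:E}. Suppose that $r\le1$ and $f$ is of class $\mathcal C^{4/(2-r)}$ near $x^*$, or that $f$ is quadratic. Then there is $c>0$ such that, for every solution $\bar X$ of~\eqref{eq:T},
\begin{align}\label{eq:close}
\|X(t)-\bar X(t)\|+\|Y(t)-\dot{\bar X}(t)\|=\cO\big(\exp(-ct^{1-r/2})\big)\quad\text{a.s.}
\end{align}
\end{thm}
\begin{proof}
Let $(\bar x,\bar v)$ correspond to $\bar X$ in the time $s$, and set $\xi=x-\bar x$, $\zeta=\tilde v-\bar v$ and $\mu=\|v\|+\|\bar v\|$. Both $x$ and $\bar x$ tend to $x^*$ by Proposition~\ref{prop:upper}. Hence, for large $s$,
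\begin{align*}
\xi'=\zeta-R,\qquad\zeta'=-\delta_s(\zeta-R)-(\Id+\lambda H)\xi,\qquad H(s)=\int_0^1\nabla^2f(\bar x+\theta\xi)\,d\theta\succeq0.
\end{align*}
We claim that there are a bounded $C^1$ family $\tilde H(s)\succeq0$ and a function $\omega\ge0$ with
\begin{align}\label{eq:omega}
\lambda\|H-\tilde H\|\le\omega,\qquad\lambda\tilde H'\preceq\omega(\Id+\lambda\tilde H),\qquad\int^S\omega(s)ds=o(S).
\end{align}
For quadratic $f$, take $\tilde H=H$ and $\omega=0$. Otherwise let $\alpha=2m\le2$, so that $f\in\mathcal C^{2+\alpha}$ and $\lambda$ is a multiple of $s^\alpha$.

If $\alpha\le1$, take $\tilde H(s)=\int_{s-1}^sH$. Both $\|H-\tilde H\|$ and $\|\tilde H'\|$ are at most $C(\int_{s-1}^s\mu)^\alpha$, so we set $\omega=C(s\int_{s-1}^s\mu)^\alpha$.

If $1<\alpha\le2$, take $\tilde H=H$. For a unit vector $e$, the function $h(y)=\langle\nabla^2f(y)e,e\rangle$ satisfies $0\le h(y+d)\le h(y)+\langle\nabla h(y),d\rangle+C\|d\|^\alpha$ near $x^*$. Minimizing over $\|d\|=1/s$ gives $\lambda\|\nabla h\|\le Cs(1+\lambda h)$. So we set $\omega=Cs\mu$.

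Proposition~\ref{prop:upper} and Kronecker's lemma give $\int^Ss^2\mu^2ds=o(S)$. By Jensen's inequality, the last condition in~\eqref{eq:omega} holds in both cases.

Now put $A=\Id+\lambda\tilde H$ and $\cD=\frac12\langle A\xi,\xi\rangle+\frac12\|\zeta+\nu\xi\|^2+\frac{\nu^2}2\|\xi\|^2$. We have $A'\preceq(\omega+2m/s)A$, and therefore, for large $s$,
\begin{align*}
\cD'&\le-\nu\|\zeta\|^2-\nu\langle A\xi,\xi\rangle+\frac12\langle A'\xi,\xi\rangle+\Big\langle\frac ms\zeta-\lambda(H-\tilde H)\xi,\zeta+\nu\xi\Big\rangle+C\lambda\|R\|\sqrt\cD\\
&\le(-c+C\omega)\cD+C\lambda^2\|R\|^2.
\end{align*}
In Gronwall's inequality, $\omega$ contributes a factor $e^{o(s)}$. By~\eqref{eq:R}, $\cD$ decays exponentially in $s$, which proves~\eqref{eq:close}.
\end{proof}

\section{A particular choice for the objective function}\label{sec:example}

In this section $\cH=\R^3$, and $\Var X=\E\|X-\E X\|^2$. Some randomness has to enter the system, so we assume
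\begin{align}\label{eq:ND}\tag{ND}
\sigma\text{ is continuous and invertible on some interval of positive length, or }(X_0,Y_0)\text{ has a density.}
\end{align}

\begin{thm}\label{thm:main}
Let $0<r<2$ and $\delta>0$. There exist $c>0$ and a function $f:\R^3\to\R$ that satisfies~\eqref{eq:A}, is of class $\mathcal C^\beta$ for every $\beta<\frac4{2-r}$, and has the following property. Let $t_0$, $(X_0,Y_0)$ and $\sigma$ be arbitrary, subject to~\eqref{eq:ND} and to~\eqref{eq:N} for some $\gamma>2$. Then, for all deterministic $\hat x,\hat y:[t_0,+\infty)\to\R^3$:
\begin{enumerate}[(i)]
\item $\displaystyle\limsup_{t\to+\infty}t^{1-r/2}\|X(t)-\hat x(t)\|\ge c$ and $\displaystyle\limsup_{t\to+\infty}t\|Y(t)-\hat y(t)\|\ge c$ almost surely;
\item $\displaystyle\limsup_{t\to+\infty}t^{2-r}\Var X(t)\ge c$ and $\displaystyle\limsup_{t\to+\infty}t^2\Var Y(t)\ge c$;
\item $(\log t)^4\big(t^{1-r/2}\|X(t)-\hat x(t)\|+t\|Y(t)-\hat y(t)\|\big)\to+\infty$ in probability as $t\to+\infty$.
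\end{enumerate}
\end{thm}

The first coordinate of $X$ will approach its limit along a prescribed curve and serve as a clock. The other two coordinates will then feel a convex potential that is, after rescaling, periodic in $s$. We first choose the period map (Lemma~\ref{lem:map}), then a periodic potential that produces it (Lemma~\ref{lem:osc}), and finally the objective (Lemma~\ref{lem:f}).

Identify $\R^2$ with $\mathbb C$, and let $B$ be the closed ball of radius $10$ about the origin in $\R^2\times\R^4$. For $\rho,\theta>0$, define
\begin{align*}
G_1(w)=\operatorname{Re}\Big(\frac{w^3}3-\rho^2w\Big),\qquad G_2(w)=\sqrt{|w|^2+\theta^2},\qquad\Phi=\nabla G_2\circ\nabla G_1,\qquad F(w,\zeta)=(\Phi(w),0).
\end{align*}
Here $\nabla G_1(w)=\bar w^2-\rho^2$. The $C^2$ norm of a map is the largest of the suprema of the norms of its derivatives of order $0$, $1$ and $2$.

\begin{lem}\label{lem:map}
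There are $\rho,\theta,\eta_0\in(0,\frac1{100}]$ with the following property. Let $F_n:B\to\R^6$ be $C^2$ embeddings with $\|F_n-F\|_{C^2(B)}\le\eta_0$. Let $Z_0$ be a random point of $B$ with a density, and let $Z_n=(w_n,\zeta_n)$ be given by $Z_{n+1}=F_n(Z_n)$. Then
\begin{align*}
\limsup_{n\to+\infty}\sup_{\hat w\in\R^2}\PP(|w_n-\hat w|\le\ell)\le3\ell\qquad\text{for all }0<\ell\le\tfrac12.
\end{align*}
\end{lem}
\begin{proof}
Since $|\Phi|\le1$, each $F_n$ maps $B$ into itself. Use the coordinates $\vartheta=\arg w$ and $q=(|w|-1,\zeta)$ on the solid torus $\mathcal T=\{|q|\le\frac15\}$. As $\rho,\theta\to0$, the map $\Phi$ tends to $\bar w^2/|w|^2$ in $C^2(\mathcal T)$. We may therefore fix $\rho$, $\theta\le\rho^2/128$ and $\eta_0$ so small that on $\mathcal T$
\begin{align*}
F_n(\vartheta,q)=\big(-2\vartheta+\phi_n(\vartheta,q),\ \psi_n(\vartheta,q)\big),\qquad\|\phi_n\|_{C^2},\ \|\psi_n\|_{C^2}\le\tfrac1{100}.
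\end{align*}
In particular, $F_n(\mathcal T)\subset\mathcal T$.

\emph{Almost every orbit enters $\mathcal T$.} For $n\ge1$ we have $|\zeta_n|\le\eta_0$ and $|w_n|\le1+\eta_0$. An orbit that avoids $\mathcal T$ thus has $|w_n|<0.9$ for all $n\ge1$. For all $n\ge0$ it follows that $|\Phi(w_n)|\le0.91$, and hence $|w_n^2-\rho^2|\le3\theta$. So $w_n$ lies within $3\theta/\rho\le\rho/2$ of $+\rho$ or of $-\rho$. This assigns a sign to each time $n$.

Suppose that two such points $w,\tilde w$ have the same sign. Then $|w^2-\tilde w^2|\ge\rho|w-\tilde w|$. Since $\nabla^2G_2\succeq\frac1{32\theta}\Id$ on the disc of radius $3\theta$, we get $|\Phi(w)-\Phi(\tilde w)|\ge4|w-\tilde w|$. Consequently, for the difference of two such orbits with the same sign at time $n$,
\begin{align*}
|\Delta\zeta_n|\le|\Delta w_n|\quad\Longrightarrow\quad|\Delta w_{n+1}|\ge3|\Delta w_n|\ \text{ and }\ |\Delta\zeta_{n+1}|\le2\eta_0|\Delta w_n|\le|\Delta w_{n+1}|.
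\end{align*}
For fixed $\zeta_0$, the points $w_0$ whose orbits avoid $\mathcal T$ are therefore covered by $2^n$ sets of diameter at most $2\cdot3^{-n}$, for every $n$. They form a null set, and Fubini's theorem gives the claim. Embeddings preserve absolute continuity, so we may now assume that $Z_0\in\mathcal T$.

\emph{The angle spreads out.} This is the usual bounded distortion argument. Lift $\vartheta$ to $\R$, and consider a graph $q=\Gamma(\vartheta)$ with $|\Gamma|\le\frac15$ and $|\Gamma'|,|\Gamma''|\le1$. The map $h_n(\vartheta)=-2\vartheta+\phi_n(\vartheta,\Gamma(\vartheta))$ satisfies $|h_n'|\ge\frac32$ and $|h_n''|\le\frac3{100}$. The image of the graph under $F_n$ is the graph of $\psi_n(\cdot,\Gamma)\circ h_n^{-1}$, which obeys the same three bounds as $\Gamma$.

Start from a constant graph $q=q_0$. Then $\vartheta_n=H_n(\vartheta_0)$, where $H_n=h_{n-1}\circ\dots\circ h_0$ satisfies $|H_n'|\ge(3/2)^n$ and
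\begin{align*}
\Big|\log\frac{H_n'(\vartheta)}{H_n'(\tilde\vartheta)}\Big|\le\frac2{100}\sum_{i<n}|H_i(\vartheta)-H_i(\tilde\vartheta)|\le\frac4{100}|H_n(\vartheta)-H_n(\tilde\vartheta)|.
\end{align*}
Let $\vartheta_0$ be uniformly distributed on an interval $I$. The density of $\vartheta_n$ varies by a factor of at most $2$ on each full period contained in $H_n(I)$, and the two remaining end pieces have mass at most $4\pi(2/3)^n/|I|$. Hence every arc of length $L$ has probability at most $L/\pi+o(1)$, uniformly in the arc. This extends to any density of $\vartheta_0$ by $L^1$ approximation with step functions, and to any density of $Z_0$ by conditioning on $q_0$ and dominated convergence.

Finally, two points of modulus at least $0.8$ at distance at most $2\ell$ enclose an angle of at most $1.25\pi\ell$. The event $|w_n-\hat w|\le\ell$ thus confines $\vartheta_n$ to an arc of length $2.5\pi\ell$.
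\end{proof}

We fix these constants, and decrease $\eta_0$ if necessary so that $\eta_0\le\nu/20$. Call a pair $(T,V)$ \emph{admissible} if $V\in C_c^\infty((0,T)\times\R^2)$ and $\nabla_w^2V\succeq-\frac{\nu^2}2\Id$. Let $P_V$ be the map from time $0$ to time $T$ of
\begin{align}\label{eq:osc}
w'=-\nu w+p,\qquad p'=-\nu p-w-\nabla_wV(s,w).
\end{align}
This is the equation $w''+\delta w'+w+\nabla_w\big(\frac{\nu^2}2|w|^2+V\big)=0$, whose potential is strongly convex. Below, $\psi$ denotes a smooth radial cutoff with values in $[0,1]$ and $|\nabla\psi|\le2$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$.

\begin{lem}\label{lem:osc}
For every $\eta>0$ there is an admissible pair $(T,V)$ such that $P_V$ is within $\eta$ of $(w,p)\mapsto(\Phi(w),0)$ in $C^2(\{|(w,p)|\le10\})$, and
\begin{align}\label{eq:force}
e^{-\nu T}\le\eta,\qquad\int_0^Te^{-\nu(T-s)}\|\nabla_wV(s,\cdot)\|_\infty\,ds\le7.
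\end{align}
\end{lem}
\begin{proof}
Let $\cP$ be the closure in $C^2_{\mathrm{loc}}(\R^4,\R^4)$ of the set of all maps $P_V$. Admissible pairs can be concatenated, so $\cP$ is closed under composition. Define rotations and kicks by
\begin{align*}
O_h(w,p)=(w\cos h+p\sin h,\ p\cos h-w\sin h),\qquad K_G(w,p)=(w,\ p-\nabla G(w)).
\end{align*}
Write $K_c$ for the kick with $G=\frac c2|w|^2$. The choice $V=0$ shows that $e^{-\nu h}O_h\in\cP$ for all $h>0$.

\emph{Convex kicks.} Let $G$ be smooth and convex with bounded gradient, and put $G^L(w)=\psi(w/L)G(w)$. Then $\nabla^2G^L\succeq-\frac CL\Id$ for $L\ge1$. Take $\phi\in C_c^\infty(0,1)$ nonnegative with integral $1$. For small $h$, the potential
\begin{align}\label{eq:kick}
V(s,w)=h^{-1}\phi(s/h)\,G^{L}(w),\qquad L=h^{-2},\qquad T=h,
\end{align}
is admissible. In the time $s/h$, the vector field of~\eqref{eq:osc} tends to $(0,-\phi\nabla G)$ locally uniformly with all derivatives as $h\to0$. Hence $P_V\to K_G$ and $K_G\in\cP$.

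Now let $G\in C_c^\infty(\R^2)$ and $c>\|\nabla^2G\|_\infty$. For large $L$, the function $G+cL^2(1+|w|^2/L^2)^{1/2}$ is convex with bounded gradient. Letting $L\to+\infty$ gives $K_cK_G\in\cP$. In particular, $K_c\in\cP$ for all $c>0$.

\emph{Arbitrary kicks.} For $c=2\cot h$, the $2\times2$ matrix of $K_cO_h$ has trace $0$ and determinant $1$, so $(K_cO_h)^4=\Id$. Given $A>0$, we have $c>A$ for small $h$, and therefore
\begin{align*}
e^{-4\nu h}K_{-A}=K_{c-A}\,e^{-\nu h}O_h\,\big(K_c\,e^{-\nu h}O_h\big)^3\in\cP.
\end{align*}
Letting $h\to0$ gives $K_{-A}\in\cP$. Thus $K_G\in\cP$ for all $G\in C_c^\infty(\R^2)$, and by truncation for all smooth $G$.

\emph{Gradient maps.} Let $T_j=\frac{3\pi}2+2\pi j$ and $\mu=e^{-\nu T_j}$. Then
\begin{align}\label{eq:grad}
\mu\,O_{T_j}K_{G/\mu}(w,p)=(\nabla G(w)-\mu p,\ \mu w),
\end{align}
which tends to $(\nabla G(w),0)$ as $j\to+\infty$. So this limit belongs to $\cP$.

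We build $V$ from three consecutive pieces. The first is an admissible $V_1$ for which $P_{V_1}$ is close to $(\nabla G_1(w),0)$. The second is~\eqref{eq:kick} with the convex function $G=G_2/\mu$. The third is $V=0$ for a time $T_j$. Choose first $V_1$, then $j$ large, then $h$ small. By~\eqref{eq:grad}, this gives the required approximation and $e^{-\nu T}\le\mu\le\eta$. For large $L$ we have $\|\nabla G_2^L\|_\infty\le1+\frac2L(2L+\theta)\le6$. The integral in~\eqref{eq:force} is therefore at most $\mu\int\|\nabla_wV_1\|_\infty ds+6$, which is at most $7$ for large $j$.
\end{proof}

Fix $(T,V)$ from Lemma~\ref{lem:osc} with $\eta=\eta_0/20$, and extend $V$ periodically in $s$. We write $\tO(\cdot)$ for a bound that holds up to a constant and a power of the logarithm. The speed of the clock is
\begin{align*}
a(s)=\frac1s\Big(\frac1{\log^2s}+\sum_{j\ge j_0}\psi\big(2^{-j}(s-s_j)\big)\Big),\qquad s_j=4^jT,
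\end{align*}
where $j_0$ is so large that the summands have disjoint supports. It is integrable at infinity, and for large $s$ and $j$,
\begin{align}\label{eq:a}
\frac1{s\log^2s}\le a(s)\le\frac2s,\qquad a(s_j)\ge\frac1{s_j},\qquad\frac{a^{(i)}(s)}{a(s)}=\tO(s^{-i/2}).
\end{align}
Set
\begin{align*}
D=\frac{3+\nu^2}m,\qquad\chi(s)=D-\int_s^{+\infty}a,\qquad\Xi=\chi+\delta_sa+a',\qquad k=1+\frac{2m\,\Xi}{sa}-\frac{\Xi'}a.
\end{align*}
Then $k=\frac{2m\chi}{sa}+\tO(s^{-1/2})$. For large $s$ and $i\ge1$ we thus have
\begin{align}\label{eq:k}
2+\nu^2\le k(s)\le C\log^2s,\qquad k^{(i)}(s)=\tO(s^{-1/2}).
\end{align}

Write points of $\R^3$ as $x=(x_1,y)$ with $y\in\R^2$, and let $e_1=(1,0)$. For $x_1<D$ close to $D$, let $\tau=\chi^{-1}(x_1)$ and $b=\lambda(\tau)^{-1/(3m)}$. Thus $b$ is a multiple of $\tau^{-2/3}$.

Choose a smooth nondecreasing function $\phi$ on $[0,+\infty)$ with $\phi=\nu^2$ near $0$ and $\phi(\varrho)=\varrho^{3m}$ for large $\varrho$. Let $\Lambda$ satisfy $\nabla\Lambda(y)=\phi(|y|)y$, normalized so that $\Lambda(y)=|y|^{2+3m}/(2+3m)$ for large $|y|$. Then $\nabla^2\Lambda\succeq\nu^2\Id$. For a parameter $\kappa\in(0,1]$, define $f_0(x)=g(x_1)+Q(x)+U(x)$ by $g(D)=0$ and
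\begin{align}\label{eq:f0}
g'(x_1)=-\frac{\Xi(\tau)}{\lambda(\tau)},\qquad Q(x)=b^{2+3m}\Lambda\Big(\frac yb\Big),\qquad U(x)=\frac{\kappa^2a(\tau)^2}{\lambda(\tau)}V\Big(\tau,\frac y{\kappa a(\tau)}\Big).
\end{align}
For $x_1\ge D$, set $g=U=0$, $Q=|y|^{2+3m}/(2+3m)$ and $b=1/\tau=0$. The function $g$ is chosen so that $\chi''+\delta_s\chi'+\chi+\lambda g'(\chi)=0$.

\begin{lem}\label{lem:f}
For every sufficiently small $\kappa$, there is a function $f$ satisfying~\eqref{eq:A} that equals $f_0$ near $De_1$, is of class $\mathcal C^\beta$ for all $\beta<2+2m$, and has $x^*=De_1$.
\end{lem}
\begin{proof}
\emph{Regularity.} Let $2<\beta<2+2m$. Since $\partial_{x_1}=a(\tau)^{-1}\partial_\tau$, we have $g''=(k(\tau)-1)/\lambda(\tau)$, and~\eqref{eq:a} and~\eqref{eq:k} give
\begin{align}\label{eq:der}
g^{(2+i)}=\tO(\tau^{i-2m}),\qquad\nabla^iU=\tO(\tau^{i-2-2m}),\qquad\partial_{x_1}^{i+1}b=\tO(b\,\tau^{i/2})\qquad(i\ge0).
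\end{align}
The function $1/\tau$ is Lipschitz in $x_1$. Lemma~\ref{lem:holder} with $d=1/\tau$ shows that $g''\in\mathcal C^{\beta-2}$ and $U\in\mathcal C^\beta$. As $g'\to0$ at $D$, we get $g\in\mathcal C^\beta$.

Outside a region $|y|\le Cb$, the function $Q$ equals $|y|^{2+3m}/(2+3m)$. Inside it, $\nabla^iQ=\cO(b^{2+3m-i})$, because $\partial_{x_1}^ib=\cO(b^{1-i})$ by~\eqref{eq:der}. Lemma~\ref{lem:holder} with $d=b+|y|$ gives $Q\in\mathcal C^\beta$.

\emph{Convexity.} By~\eqref{eq:der} and $b^{3m}=1/\lambda(\tau)$,
\begin{align*}
\lambda(\tau)\partial_{x_1}Q=\tO(b^2),\qquad\lambda(\tau)\partial_{x_1}\nabla_yQ=\tO(b),\qquad\lambda(\tau)\partial_{x_1}^2Q=\tO(b^2\tau^{1/2}),
\end{align*}
and all three tend to zero. Hence, uniformly in $y$ as $x_1\uparrow D$,
\begin{align*}
\lambda(\tau)\nabla^2f_0=\begin{pmatrix}k(\tau)-1+\kappa^2\partial_s^2V&\kappa(\partial_s\nabla_wV)^\top\\ \kappa\,\partial_s\nabla_wV&\nabla^2\Lambda+\nabla_w^2V\end{pmatrix}+o(1).
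\end{align*}
Here $k-1\ge1$, the lower right block is at least $\frac{\nu^2}2\Id$, and the derivatives of $V$ are bounded. So the matrix is positive definite for small $\kappa$ and $x_1$ close to $D$. For $x_1\ge D$ the Hessian is clearly positive semidefinite. Thus $f_0$ is convex on a ball of some radius $5\varrho$ about $De_1$.

\emph{Extension.} Let $\nabla\Theta(x)=\phi_1(\|x-De_1\|)(x-De_1)$, where $\phi_1$ is smooth and nondecreasing, equal to $0$ on $[0,\varrho]$ and to $1$ on $[2\varrho,+\infty)$, and let $\Theta(De_1)=0$. Then $\nabla^2\Theta\succeq\phi_1\Id$. For large $C$, the function
\begin{align*}
f(x)=\psi\Big(\frac{x-De_1}{2\varrho}\Big)f_0(x)+C\,\Theta(x)
\end{align*}
is therefore convex, with bounded Hessian and the required regularity. We have $\nabla f(De_1)=0$, whereas $\lambda(\tau)\partial_{x_1}f=-D+o(1)<0$ at nearby points with $x_1<D$. The convex set $\argmin f$ thus contains $De_1$ and lies in $\{x_1\ge D\}$, so $x^*=De_1$.
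\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $f$ from Lemma~\ref{lem:f}. Steps 2 and 3 impose further smallness conditions on $\kappa$, which depend only on $\nu$, $\eta_0$ and $(T,V)$.

\emph{Step 1: the rescaled equation.} Fix a continuous path $R$ with $R(s)=\cO(s^{-1-c})$, as in~\eqref{eq:R}. For large $s$, let $\Omega=\sqrt{k-\nu^2}\ge1$, and replace $(x,\tilde v)$ by $Z=(w,p,\xi_1,\xi_2)\in\R^6$, where
\begin{align}\label{eq:Z}
(u,w)=\frac{x-\chi e_1}{\kappa a},\qquad(\xi_2,p)=\frac{\tilde v-ae_1}{\kappa a}+\nu(u,w),\qquad\xi_1=\Omega u.
\end{align}
Call a function of $(s,Z)$ \emph{negligible} if it and its $Z$-derivatives up to order two are $\cO(s^{-c})$ for some $c>0$, uniformly on $|Z|\le\log^4s$. We write $\simeq$ for equality up to a negligible term.

On this set, $\tau$ is a function of $u$ with $\tau=s$ at $u=0$ and $\partial_u\tau=\kappa a(s)/a(\tau)$. By~\eqref{eq:a} and~\eqref{eq:k}, $|\tau-s|\le2\log^4s$, and the four functions
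\begin{align*}
\tau-s-\kappa u,\qquad\frac{a(\tau)}{a(s)}-1,\qquad\frac{\lambda(\tau)}{\lambda(s)}-1,\qquad k(\tau)-k(s)
\end{align*}
are $\tO(s^{-1/2})$, together with all their $u$-derivatives. Also $|y|/b\to0$, so
\begin{align*}
Q=\frac{\nu^2|y|^2}{2\lambda(\tau)}+\Lambda(0)b^{2+3m}.
\end{align*}
After multiplication by $\lambda(s)/(\kappa a(s))^2$, the $u$-derivatives of positive order of the last summand are $\tO(s^{-1/3})$. Inserting these facts and $g''=(k(\tau)-1)/\lambda(\tau)$ into~\eqref{eq:f0}, we find
\begin{align}\label{eq:gradf}
\frac{\lambda(s)}{\kappa a(s)}\big(\nabla f(x)-g'(\chi(s))e_1\big)\simeq\big((k(s)-1)u+\kappa\,\partial_sV,\ \ \nu^2w+\nabla_wV\big),
\end{align}
where the derivatives of $V$ are evaluated at $(s+\kappa u,w)$.

Subtract the equation for $\chi$ from~\eqref{eq:ode}. The quantities $a'/a$, $\Omega'/\Omega$, $\delta_s-\delta$ and $\Omega R/a$ are negligible, so~\eqref{eq:gradf} yields
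\begin{align}\label{eq:Zode}
\begin{aligned}
w'&\simeq-\nu w+p,&\qquad p'&\simeq-\nu p-w-\nabla_wV(s+\kappa\xi_1/\Omega,w),\\
\xi_1'&\simeq-\nu\xi_1+\Omega\xi_2,&\xi_2'&\simeq-\nu\xi_2-\Omega\xi_1-\kappa\,\partial_sV(s+\kappa\xi_1/\Omega,w).
\end{aligned}
\end{align}

\emph{Step 2: the period maps.} Let $F_n$ be the flow map $Z(nT)\mapsto Z((n+1)T)$ on $B$. If we set $\kappa=0$ in~\eqref{eq:Zode} and drop the negligible terms, the corresponding map $F_n^0$ acts on $(w,p)$ as $P_V$, and on $\xi=(\xi_1,\xi_2)$ as $e^{-\nu T}$ times a rotation. By Lemma~\ref{lem:osc}, $\|F_n^0-F\|_{C^2(B)}\le11\eta=\frac{11}{20}\eta_0$.

The linear part of~\eqref{eq:Zode} is $-\nu\Id$ plus a skew-symmetric matrix. For large $n$, solutions of either system that start in $B$ therefore stay in a fixed ball $B'$ during one period. Remove the skew-symmetric part by a time-dependent orthogonal change of variables. The unperturbed vector field then has $Z$-derivatives of every order bounded on $B'$, uniformly in $n$. The two fields differ by at most $C\kappa+o(1)$ in $C^2(B')$, where $C$ depends only on $\nu$ and $(T,V)$. Gronwall's inequality for the flows and their first two derivatives gives $\|F_n-F_n^0\|_{C^2(B)}\le C\kappa+o(1)$, with a constant of the same kind. We require $C\kappa\le\eta_0/4$. Then the maps $F_n$ satisfy the hypothesis of Lemma~\ref{lem:map} for all $n\ge n_0(R)$.

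\emph{Step 3: the trajectory enters $B$.} By strong convexity of $\cG$ and~\eqref{eq:gradf} at $(u,w)=0$,
\begin{align*}
\|z-\chi e_1\|\le\|\chi e_1+\lambda\nabla f(\chi e_1)\|=\cO(a).
\end{align*}
Proposition~\ref{prop:upper},~\eqref{eq:a} and~\eqref{eq:k} now give $|Z(s)|=\cO(\log^3s)$ a.s. So~\eqref{eq:Zode} eventually applies to the trajectory. Its second line gives $|\xi|'\le-\nu|\xi|+C\kappa+o(1)$. For small $\kappa$, it follows that $|\xi|\le1$ eventually. The first line then gives
\begin{align*}
|(w,p)|'\le-\nu|(w,p)|+\|\nabla_wV(s,\cdot)\|_\infty+C\kappa+o(1).
\end{align*}
By~\eqref{eq:force}, $\limsup_n|(w,p)(nT)|\le(7+C\kappa)/(1-\eta)<8$ for small $\kappa$. Hence, almost surely, $Z(nT)\in B$ for all large $n$. By Step 2, also $|p(nT)|\le\eta_0\le\nu/20$ for all large $n$.

\emph{Step 4: conditioning on the late noise.} There is a time $t_*$ at which $(X,Y)$ has a density. This is clear under the second alternative of~\eqref{eq:ND}. Under the first, let $\sigma$ be continuous and invertible on $[t_1,t_*]$, and condition on the state at $t_1$. The drift grows at most linearly. By Girsanov's theorem, the law of $(X,Y)(t_*)$ is equivalent to the one obtained from $dX=Ydt$, $dY=\sigma dW$. That law is Gaussian, with the positive definite covariance form $(h_1,h_2)\mapsto\int_{t_1}^{t_*}\|\sigma(t)^\top((t_*-t)h_1+h_2)\|^2dt$.

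The path $R$ after the time $s(t_*)$ is independent of $(X,Y)(t_*)$. Let $\PP_R$ be the conditional probability given this path. The flow maps of~\eqref{eq:ode} are bi-Lipschitz, so $Z(nT)$ has a density under $\PP_R$ for large $n$. The same is true under any probability $\PP'\ll\PP_R$. For almost every $R$, Step 3 gives $\PP'(Z(n_1T)\in B)\to1$ as $n_1\to+\infty$. We apply Lemma~\ref{lem:map} conditionally on this event and let $n_1\to+\infty$. For every $\PP'\ll\PP_R$, this yields
\begin{align}\label{eq:spread}
\limsup_{n\to+\infty}\sup_{\hat w\in\R^2}\PP'\big(|w(nT)-\hat w|\le\ell\big)\le3\ell\qquad(0<\ell\le\tfrac12).
\end{align}

\emph{Step 5: conclusion.} Let $(\hat w_j)$ be a deterministic sequence, and let $E_j=\{|w(s_j)-\hat w_j|>\frac16\}$. By~\eqref{eq:spread} and Fatou's lemma, $\liminf_j\PP(E_j)\ge\frac12$. Moreover, infinitely many $E_j$ occur a.s. Indeed, if $\bigcap_{j\ge J}E_j^c$ had positive $\PP_R$-probability for some $J$, then conditioning on it would contradict~\eqref{eq:spread}.

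Let $t_j$ be the time corresponding to $s_j$, and let $\Pi$ be the projection onto the last two coordinates. Since $\Pi X(t_j)=\kappa a(s_j)w(s_j)$, the choice $\hat w_j=\Pi\hat x(t_j)/(\kappa a(s_j))$ gives
\begin{align*}
\|X(t_j)-\hat x(t_j)\|\ge\frac{\kappa}{6s_j}\quad\text{on }E_j.
\end{align*}
Similarly, $t_j^{r/2}\Pi Y(t_j)=\kappa a(s_j)\big(p(s_j)-\nu w(s_j)+o(1)\big)$ by~\eqref{eq:Z}. Choose now $\hat w_j=-t_j^{r/2}\Pi\hat y(t_j)/(\nu\kappa a(s_j))$. Since $\frac16-\frac1{20}>\frac1{10}$, almost surely for all large $j$,
\begin{align*}
t_j^{r/2}\|Y(t_j)-\hat y(t_j)\|\ge\frac{\nu\kappa}{10s_j}\quad\text{on }E_j.
\end{align*}
This proves (i), with a constant that depends only on $r$ and $\delta$. Taking $\hat x=\E X$ and $\hat y=\E Y$ proves (ii).

For (iii), fix $C_1>0$ and consider the event that the expression in (iii) is at most $C_1$. Given $R$, this event confines $Z(s)$ to a set of diameter $\cO\big(\Omega/(sa\log^4s)\big)=\cO(1/\log s)$. Let $nT\le s<(n+1)T$. With $\PP_R$-probability tending to one, $Z(nT)\in B$, so that the trajectory stays in $B'$ during this period. By the Gronwall estimate of Step 2, $w((n+1)T)$ is then also confined to a set of diameter $\cO(1/\log s)$. By~\eqref{eq:spread}, the $\PP_R$-probability of the event tends to zero. Integrating over $R$ completes the proof.
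\end{proof}

\begin{cor}\label{cor:threshold}
Let $0<r<2$, $\delta>0$ and $2<\beta\le4$. The estimate~\eqref{eq:close} holds for every $\cH$, every objective of class $\mathcal C^\beta$ satisfying~\eqref{eq:A}, all initial data and every diffusion satisfying~\eqref{eq:E} if and only if
\begin{align*}
\beta\ge\frac4{2-r}.
\end{align*}
\end{cor}
\begin{proof}
If the inequality holds, then $r\le1$ and Theorem~\ref{thm:stable} applies. Otherwise, use Theorem~\ref{thm:main}~(i) with $\sigma(t)=e^{-t}\Id$ and $\hat x=\bar X$.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:main} allows $\sigma=0$ with a random initial state, so it also applies to~\eqref{eq:T}. For our objective and any one solution $\bar X$, the solution $X$ from Lebesgue almost every initial state satisfies $\limsup_{t\to+\infty}t^{1-r/2}\|X(t)-\bar X(t)\|\ge c$. We do not know whether such an example exists in dimension one or two, nor which smoothness, if any, guarantees~\eqref{eq:close} when $1<r<2$.
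\end{rmk}

\appendix
\section{Appendix}

We first recall the properties of the viscosity curve, written in the time $s$.

\begin{lem}[{\cite[Section 2 and Lemma 2]{abcr}, \cite[Lemma 2]{abcr2}}]\label{lem:curve}
Under~\eqref{eq:A}, the curve $z$ is locally Lipschitz, satisfies $\|z(s)\|\le\|x^*\|$ and converges strongly to $x^*$. For almost every $s$, it holds that $\|z'(s)\|^2\le\frac{2m}s\langle z(s),z'(s)\rangle$.
\end{lem}

The almost sure bounds in Proposition~\ref{prop:upper} rest on the semimartingale convergence theorem.

\begin{thm}[{\cite[Chapter 1, Theorem 3.9]{mao}}]\label{thm:mao}
Let $A$ and $U$ be continuous adapted nondecreasing processes and $L$ a continuous local martingale, all starting from $0$. Let $J_0$ be a nonnegative random variable that is measurable at the initial time. If $J=J_0+A-U+L$ is nonnegative and $A(+\infty)<+\infty$ a.s., then a.s. $J$ has a finite limit and $U(+\infty)<+\infty$.
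\end{thm}

The following elementary criterion was used in Lemma~\ref{lem:f}.

\begin{lem}\label{lem:holder}
Let $\beta>0$, and let $d\ge0$ be a Lipschitz function on an open Euclidean ball. Suppose that $h$ vanishes on $\{d=0\}$, is smooth on $\{d>0\}$, and satisfies $\|\nabla^ih\|\le Cd^{\beta-i}$ there for $0\le i\le\lceil\beta\rceil$. Then $h$ is of class $\mathcal C^\beta$.
\end{lem}
\begin{proof}
Let $n=\lceil\beta\rceil-1$, and extend $\nabla^ih$ by zero to $\{d=0\}$ for $i\le n$. If $d(x)=0$ and $i<n$, then $\|\nabla^ih(x')\|\le C\|x'-x\|^{\beta-i}=o(\|x'-x\|)$. So these extensions are the derivatives of $h$.

Let $L$ be a Lipschitz constant of $d$, and let $d(x)\ge d(x')$. If $\|x-x'\|\ge d(x)/(2L)$, the bound on $\nabla^nh$ gives $\|\nabla^nh(x)-\nabla^nh(x')\|\le C\|x-x'\|^{\beta-n}$. Otherwise, $d$ is comparable to $d(x)$ on the segment $[x,x']$, and the bound on $\nabla^{n+1}h$ gives the same estimate.
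\end{proof}

\end{document}
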